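# Exceptional Points of Brownian Neurons: Sharp Thresholds for Nonlocal Differentiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Brownian neurons are trained with nonlocal directional derivatives (NDDs) of a Brownian path $W$. Nagaraj and Hickok (2024) showed that the NDD $D_nW(x)$ with interaction range $2^{-n}$ has variance of order $2^n$ at each fixed point $x$. We determine how far this blow-up extends to all points of the path at once. First, for an arbitrary subsequence $n_1<n_2<\cdots$, we prove that $D_{n_j}W$ almost surely converges at some point if and only if
$$\frac1m\Big(\frac32n_m-n_1-\cdots-n_{m-2}\Big)\to\infty .$$
We also give the exact criterion for boundedness at some point, and the Hausdorff dimension of the exceptional set. Second, when $n_{j+1}/n_j\to\theta>1$, we find the best growth exponent that holds at every point. It changes sign at $\theta=(3+\sqrt{33})/6$. Finally, we show how this threshold depends on the kernel. It is the same for Gaussian kernels, equals $3/2$ for symmetric rectangles, and equals $\sqrt2$ for linear moving rectangles and for ordinary difference quotients. The last case is a sharp form of the Paley–Wiener–Zygmund theorem along a prescribed sequence of steps.

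## 1. Introduction

Backpropagation needs a derivative of every activation function in a network. Nagaraj and Hickok (2024) proposed the activation $\mathrm{ReLU}+\alpha W$, where $W$ is a Brownian path. Since $W$ has no derivative, they replaced it by the nonlocal directional derivative
$$D_{\rho}W(x)=\int\frac{W(x+t)-W(x)}{t}\,\rho(dt). \tag{1}$$
Their theory allows any sequence of probability densities that concentrates at the origin, and hence any subsequence of such a sequence. For the uniform density $\rho_n$ on $[2^{-n},2^{1-n}]$, they proved that $D_nW(x)=D_{\rho_n}W(x)$ is a centered Gaussian variable with variance $2^{n+1}(1-\ln2)$. They explain the divergence by remarking that a finite limit at some point would conflict with the nondifferentiability of the path.

A variance formula concerns one point chosen in advance, whereas the input of a trained neuron depends on the path. The natural strengthening is therefore a lower bound that holds at every point simultaneously. Nowhere differentiability does not supply one, because the average in (1) permits cancellation and a sequence of kernels inspects only some scales. We show that the strengthening holds for some admissible kernel sequences and fails for others, and we locate the boundary.

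### 1.1 Nowhere differentiability, slow points and nonlocal calculus

Paley, Wiener and Zygmund (1933) proved that Brownian motion is nowhere differentiable. Dvoretzky (1963) showed that $\limsup_{t\downarrow0}|W(x+t)-W(x)|/\sqrt t$ is bounded below by a positive constant at every point. Kahane (1974) found *slow points*, where this upper limit is finite. The best constant is due to Davis (1983) and Greenwood and Perkins (1983), and the dimension of the slow points to Perkins (1983). Khoshnevisan and Lee (2026) study slow points of fractional Brownian motion. Local time methods exclude even approximate derivatives (Geman and Horowitz, 1980).

All these results let the step $t$ range over a continuum. We know of no earlier threshold for convergence along a prescribed sparse sequence of steps, even for ordinary difference quotients. Localization theorems in nonlocal calculus, such as those of Mengesha and Spector (2015), concern smooth, Sobolev or BV functions and do not apply to Brownian paths.

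#### 1.1.1 Exceptional sets of Gaussian processes

We use the first and second moment methods for random fractals (Mörters and Peres, 2010). Our conditional variance bounds are a form of local nondeterminism (Berman, 1973; Pitt, 1978). Regressing a process on its value at one point is a standard way to bound hitting probabilities (Biermé, Lacaux and Xiao, 2009).

The difficulty here is that infinitely many NDDs must be controlled together, and their fluctuations are nearly linearly dependent. The thresholds come from identifying that dependence.

### 1.2 Summary of Contributions and Paper Organization

Our main result, Theorem 6, treats every subsequence of the kernels that Nagaraj and Hickok use for Brownian motion. It gives necessary and sufficient conditions for points of convergence and for points of boundedness, together with their dimension.

Theorem 7 and Corollary 8 concern ranges with $h_{j+1}\approx h_j^\theta$. Points of convergence exist above the following critical values of $\theta$, and do not exist below them.

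| Kernel of range $h$ | Critical $\theta$ |
|---|---|
| Ordinary difference quotient; linear moving rectangle | $\sqrt2=1.414\ldots$ |
| Exponential moving rectangle; Gaussian | $(3+\sqrt{33})/6=1.457\ldots$ |
| Symmetric rectangle | $3/2$ |

This covers all three kernel families of Nagaraj and Hickok. Their two rectangle families turn out to be the two extremes among all kernels carried by $[h,2h]$.

Section 2 fixes notation and studies NDDs at nearby points. Section 3 gives matching estimates for exceptional sets. Section 4 states the main theorems, and Section 5 works out examples. All proofs are in Appendix A.

## 2. Nonlocal Theory

We first describe the kernels, and then isolate the randomness that each scale contributes.

### 2.1 Notation and Review

Throughout, $W$ is a two-sided standard Brownian motion, $\log$ has base $2$, and $\dim$ is Hausdorff dimension. The letters $c,C$ denote positive absolute constants that may change from line to line. Other dependence is shown by subscripts.

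We take the direction in the NDD to be $v=1$. Any $v\ne0$ reduces to this case through the Brownian motion $s\mapsto|v|^{-1/2}W(vs)$.

#### 2.1.1 Standard Facts

- **(F1)** (Khatri, 1967; Šidák, 1967.) For a centered Gaussian vector,
$$\mathbb P(|Z_i|\le t_i\ \forall i\ge1)\ge\mathbb P(|Z_1|\le t_1)\,\mathbb P(|Z_i|\le t_i\ \forall i\ge2).$$
- **(F2)** (Anderson, 1955.) Increasing the covariance of a centered Gaussian vector in the semidefinite order does not increase the probability of a symmetric convex set.
- **(F3)** (Dudley's bound and Gaussian concentration; Adler and Taylor, 2007.) Let $Z$ be a continuous centered Gaussian process on $[0,1]$ with $Z(0)=0$ and $\mathbb E(Z(s)-Z(t))^2\le|s-t|$. Then $\mathbb E\exp(\lambda\sup|Z|)\le C_\lambda$ for every $\lambda>0$.
- **(F4)** (Mörters and Peres, 2010.) A compact set has dimension at least $s$ if it carries a nonzero measure $\mu$ with $I_s(\mu)=\iint|x-y|^{-s}\mu(dx)\mu(dy)<\infty$.

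#### 2.1.2 Densities

Fix real numbers $n_1\ge1$ and $n_{j+1}\ge n_j+1$, and put
$$h_j=2^{-n_j},\qquad S_m=n_1+\cdots+n_m .$$
From now on, $\rho_j$ denotes a kernel of range $h_j$ and $X_j=D_{\rho_j}W$.

A kernel of range $h$ is *annular* if it is a probability measure on $\{h\le|t|\le2h\}$. It is *one-sided* if it is carried by $[h,2h]$. Our examples are the following.

- *Point mass:* $\delta_h$, which gives the ordinary difference quotient.
- *Linear moving rectangle:* the uniform law on $[1/N,1/(N-1)]$, where $h=1/N$. It is carried by $[h,h+2h^2]$.
- *Exponential moving rectangle:* the uniform law on $[h,2h]$.
- *Symmetric rectangle:* the uniform law on $\{h\le|t|\le2h\}$.
- *Gaussian:* the law $\mathcal N(0,h^2)$, which is not annular.

Sections 2 and 3 assume one of three settings.

- **(R)** Every $\rho_j$ is an exponential moving rectangle.
- **(A)** Every $\rho_j$ is annular, and $n_{j+1}\ge n_j+3$.
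- **(G)** Every $\rho_j$ is Gaussian, and $\sum_j(h_{j+1}/h_j)^{1/4}\le c_0$ for a small absolute constant $c_0$.

When $n_{j+1}/n_j\to\theta>1$, the spacing conditions hold after finitely many terms are discarded. In every setting the $X_j$ are continuous, jointly stationary, centered Gaussian processes.

### 2.2 Nonlocal Derivatives at Nearby Points

We have $X_j(x)=\int k_j(s-x)\,dW(s)$, where
$$k_j(s)=\int_{t>s}\frac{\rho_j(dt)}{t}\quad(s>0),\qquad k_j(s)=\int_{t<s}\frac{\rho_j(dt)}{|t|}\quad(s<0).$$
For an annular kernel, $0\le k_j\le1/h_j$ and $\int k_j=1$, so $\operatorname{Var}X_j(x)\le1/h_j$. Moreover, for $r>0$,
$$X_j(r)-X_j(0)=E_j-a_jV, \tag{2}$$
where
$$V=W(r)-W(0),\qquad a_j=\int\frac{\rho_j(dt)}t,\qquad E_j=\int e_j\,dW,\qquad e_j(s)=\int_{[s-r,s]}\frac{\rho_j(dt)}t .$$

**Lemma 1.** *Assume (R) or (A), and let $0<r\le h_m/8$. Suppose that on each half-line $\rho_j$ is carried by an interval of length $w_j\le h_j$. Let $\mathcal F$ be generated by the increments of $W$ within $[-r/4,r/4]$ and within $[3r/4,5r/4]$. Let $\mathcal F_j$ be generated by $\mathcal F$, $V$, and the variables $X_i(0),E_i$ with $i<j$. Then, for $j\le m$,*
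$$\operatorname{Var}(X_j(0)\mid\mathcal F_j)\ge\frac c{h_j},\qquad \operatorname{Var}(E_j\mid\mathcal F_j,X_j(0))\ge\frac{c\,r^2}{h_j^2(r+w_j)},$$
*and*
$$\operatorname{Var}\big(V\mid\mathcal F,\ X_i(0),E_i\ (i\le m)\big)\ge\frac r4 .$$

Formula (2) shows why the shape of the kernel matters. For point masses, each $E_j$ is a separate Brownian increment. For exponential rectangles, $E_j$ has size proportional to $r$, so all scales share the single rough term $V$. For symmetric rectangles, $a_j=0$ and even that term disappears.

## 3. Probabilistic Estimates for Exceptional Sets

In this section we count the intervals on which the first $m$ NDDs can all be small.

### 3.1 Tolerances and Profiles

A *tolerance sequence* has the form $\epsilon_j=p_jh_j^{-1/2}$ with $1\ge p_1\ge p_2\ge\cdots>0$. By *constant tolerance* $\epsilon$ we mean $\epsilon_j=\min(\epsilon,h_j^{-1/2})$, which equals $\epsilon$ for large $j$. For $\beta\in\mathbb R$ and $j_0\ge0$, define the compact set
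$$G(\beta,j_0)=\{x\in[0,1]:|X_j(x)-\beta|\le\epsilon_j\text{ for all }j>j_0\}.$$

For $r\le h_m$, a *profile* is one of the following lists $\omega_1,\dots,\omega_m$. It measures the relative fluctuation at each scale over a distance $r$.

| Profile | $\omega_j$ | Upper profile for | Lower profile for |
|---|---|---|---|
| rough | $\sqrt{r/h_j}$ | all annular kernels | point masses |
| shared | $r/\sqrt{h_jh_{j+1}}$ if $j<m$; $\sqrt{r/h_m}$ if $j=m$ | exponential rectangles; Gaussians | all one-sided kernels; Gaussians |
| smooth | $r/h_j$ | symmetric rectangles | all annular kernels |
| narrow | $r/\sqrt{h_j(r+2h_j^2)}$ | (not needed) | linear rectangles |

The last two columns specify the kernels to which Propositions 2 and 3 apply. Put
$$M_m(r)=\frac1r\prod_{j\le m}\max(p_j,\omega_j),\qquad M_0(r)=\frac1r .$$
Every factor in the product is at most $1$. The quantity $rM_m(r)$ is nondecreasing in $r$ and nonincreasing in $m$. For the first three profiles,
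$$\frac{\omega_{j+1}}{p_{j+1}}\ge\sqrt2\,\frac{\omega_j}{p_j}\qquad(j<m). \tag{3}$$

### 3.2 Covering and Existence

**Proposition 2.** *Use an upper profile. Suppose $m\ge j_0+2$, $r\le h_m$ and $\omega_{m-1}\le p_{m-1}$. The expected number of intervals $[ir,(i+1)r]$ that meet $G(\beta,j_0)$ is at most*
$$\frac{C^mM_m(r)}{p_1\cdots p_{j_0}} .$$

**Proposition 3.** *Use a lower profile, and write $m(i)=\#\{j:n_j\le i\}$. There is an absolute constant $C_0$ with the following property. If $0\le s<1$ and*
$$\sum_{i\ge1}\frac{C_0^{m(i)}\,2^{si}}{M_{m(i)}(2^{-i})}<\infty, \tag{4}$$
*then with positive probability $G(0,0)$ is nonempty and has dimension at least $s$.*

Each estimate loses only an absolute constant per scale. Such a loss is absorbed by changing the tolerance, which is why the propositions can decide critical cases. The next lemma locates the bottleneck in $r$.

**Lemma 4.** *For $m\ge2$, define $\Pi_m$ and $r_m$ as follows.*

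| Profile | $\Pi_m$ | $r_m$ |
|---|---|---|
| rough | $p_1\cdots p_{m-2}\,h_{m-1}^{-1/2}h_m^{-1/2}$ | $p_{m-1}^2h_{m-1}$ |
| shared | $p_1\cdots p_{m-2}\,p_{m-1}^{1/2}h_{m-1}^{-1/4}h_m^{-3/4}$ | $p_{m-1}\sqrt{h_{m-1}h_m}$ |
| smooth | $p_1\cdots p_{m-1}\,h_m^{-1}$ | $p_mh_m$ |

*Then $M_m(r)\ge\Pi_m$ for all $r\le h_m$. If $p_{m-1}^2h_{m-1}\le h_m$, then $r_m\le h_m$, and at $r=r_m$ we have $\omega_{m-1}\le p_{m-1}$ and $M_m(r)=\Pi_m$.*

## 4. Brownian Activation

Define the random sets
$$\mathcal B=\{x\in\mathbb R:\sup_j|X_j(x)|<\infty\},\qquad \mathcal C=\{x\in\mathbb R:X_j(x)\text{ has a finite limit}\}.$$
Away from the origin the NDDs of ReLU converge. Hence, for $\alpha\neq0$, the same sets describe the activation $\mathrm{ReLU}+\alpha W$ there.

### 4.1 Exponential Moving Rectangles

For the full sequence of kernels, the order of growth in the variance formula is reached at every point. This is the nonlocal analogue of Dvoretzky's theorem.

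**Theorem 5.** *There is $\delta>0$ such that, almost surely,*
$$\delta\le\inf_{x\in\mathbb R}\ \limsup_{n\to\infty}2^{-n/2}|D_nW(x)|<\infty .$$

For subsequences the answer is different. For $m\ge2$, put
$$\tilde n_m=\min(n_m,2n_{m-1}),\qquad L_m=n_{m-1}+\tfrac12\tilde n_m,\qquad \Delta_m=\tfrac32\tilde n_m-S_{m-2}.$$

**Theorem 6.** *Let $n_1<n_2<\cdots$ be any positive integers, and let $X_j=D_{n_j}W$. The following statements hold almost surely.*

1. *$\mathcal C$ is nonempty if and only if $\Delta_m/m\to\infty$.*
2. *$\mathcal B$ is nonempty if and only if $\inf_m\Delta_m/m>-\infty$.*
3. *Each of these sets, when nonempty, has dimension*
$$d=\liminf_{m\to\infty}\frac{\Delta_m}{2L_m}.$$

*For each fixed $\beta\in\mathbb R$, the statements about $\mathcal C$ also hold for $\{x:X_j(x)\to\beta\}$.*

The truncation in $\tilde n_m$ matters only for the dimension. Indeed, $\Delta'_m=\frac32n_m-S_{m-2}$ satisfies $\min(\Delta'_m,\Delta'_{m-1})\le\Delta_m\le\Delta'_m$. This gives the criterion stated in the abstract.

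### 4.2 Growth Exponents and the Choice of Kernel

The best growth exponent valid at every point is
$$\chi=\inf_{x\in\mathbb R}\ \limsup_{j\to\infty}\frac{\log|X_j(x)|}{\log(1/h_j)} .$$
The variance formula suggests the value $1/2$. For $\theta>1$, define
$$\chi_{\rm rough}=1-\frac{\theta^2}2,\qquad \chi_{\rm shared}=\frac{2+3\theta-3\theta^2}{2(\theta+1)},\qquad \chi_{\rm smooth}=\frac32-\theta .$$
These satisfy $\chi_{\rm rough}<\chi_{\rm shared}<\chi_{\rm smooth}<\frac12$, and all three tend to $\frac12$ as $\theta\downarrow1$.

**Theorem 7.** *Suppose $n_{j+1}/n_j\to\theta\in(1,\infty)$. For each choice of kernels below, the stated conclusion holds almost surely.*

- *For arbitrary annular kernels, $\chi_{\rm rough}\le\chi\le\chi_{\rm smooth}$.*
- *For arbitrary one-sided kernels, $\chi_{\rm rough}\le\chi\le\chi_{\rm shared}$.*
- *For point masses, $\chi=\chi_{\rm rough}$.*
- *For exponential moving rectangles, and for Gaussians, $\chi=\chi_{\rm shared}$.*
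- *For symmetric rectangles, $\chi=\chi_{\rm smooth}$.*

Thus no design of annular kernels gives a bounded NDD anywhere when $\theta<\sqrt2$. Every design gives a convergent NDD somewhere when $\theta>3/2$.

**Corollary 8.** *Take one of the five families in the table of Section 1.2, and let $\theta_c$ be its entry. Suppose $n_{j+1}/n_j\to\theta\in(1,\infty)$. Almost surely:*

- *if $\theta<\theta_c$, then $\mathcal B=\emptyset$;*
- *if $\theta>\theta_c$, then $\mathcal C\ne\emptyset$;*
- *if $n_j=A\theta_c^{\,j}+O(1)$ with $A>0$, then $\mathcal B\neq\emptyset$ and $\mathcal C=\emptyset$.*

In particular, for $h_j=2^{-\theta^j}$, the quotients $(W(x+h_j)-W(x))/h_j$ have a finite limit at some point exactly when $\theta>\sqrt2$.

## 5. Examples

We now evaluate Theorem 6 on some subsequences of the exponential moving rectangles.

### 5.1 Geometric Subsequences

If $n_{j+1}/n_j\to\theta>(3+\sqrt{33})/6$, then
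$$\dim\mathcal C=\frac{3\theta^2-3\theta-2}{2(\theta-1)(\theta+2)}\quad(\theta\le2),\qquad \dim\mathcal C=\frac{3\theta-4}{4(\theta-1)}\quad(\theta\ge2).$$
The Fibonacci numbers give dimension $1/(2\sqrt5)$, and the powers of two give $1/2$.

For $n_j\sim1.45^j$, the NDDs are unbounded at every point. Ordinary difference quotients with the same ranges converge at some points. Averaging can therefore destroy all points of convergence.

### 5.2 Blocks of Consecutive Kernels

Let the subsequence consist of the blocks $N_l,N_l+1,\dots,N_l+k-1$, where $N_{l+1}/N_l\to\infty$. At the $t$-th member of a block, $2\le t\le k$, the ratio $\Delta_m/(2L_m)$ tends to $(7-2t)/6$. At the first member it tends to $(4-k)/4$.

Hence $\dim\mathcal C$ equals $3/4$, $1/2$ and $1/6$ for $k=1,2,3$. With $k=4$, the NDDs are unbounded at every point, however far apart the blocks are.

## 6. Conclusions

The blow-up of Brownian NDDs holds at every point for the full sequence of exponential moving rectangles. It fails for sufficiently sparse subsequences, although the variance at each fixed point still diverges. Theorem 6 gives the exact boundary, and Theorem 7 shows how much the choice of kernel can move it.

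These results concern an activation built from one fixed sample path. They do not address implementations that draw fresh Gaussian values at each evaluation. For kernels other than exponential rectangles, an exact criterion for arbitrary irregular ranges remains open.

## Appendix A. Proofs

We write $\|\cdot\|_2$ for the $L^2$ norm of a function or a random variable. We also put $\sigma_j=\omega_jh_j^{-1/2}$, so that $\sigma_j/\epsilon_j=\omega_j/p_j$. Note that $h_j\epsilon_j$ is decreasing.

### Proof of Lemma 1

The conditional variance of a Wiener integral is the squared $L^2$ distance from its integrand to the span of the conditioning integrands. Restricting all functions to an interval can only decrease this distance.

Write $h=h_j$. We choose an interval $I$ that avoids $[-r/4,5r/4]$ and on which $k_i$ is constant and $e_i=0$ for all $i<j$. For the first two claims it then suffices to bound
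$$\operatorname{dist}_{L^2(I)}(k_j,\operatorname{span}\{1\})\quad\text{and}\quad\operatorname{dist}_{L^2(I)}(e_j,\operatorname{span}\{1,k_j\})$$
from below.

**Case 1: setting (R).** Take $I=[h/2,2h]$ and rescale to $h=1$. On $I$ we have $k_j(s)=\ln(2/\max(s,1))$. This is not constant, which gives the first bound.

The function $e_j/r$ depends continuously in $L^2(I)$ on $r\in[0,1/8]$, with value $s^{-1}\mathbb I_{[1,2]}(s)$ at $r=0$. For each such $r$ it vanishes on $[1/2,1)$ and is positive and strictly decreasing on $[9/8,2]$. No function in $\operatorname{span}\{1,k_j\}$ has these properties. By compactness, its distance from that span is bounded below. Undoing the scaling gives distance at least $crh^{-3/2}$ for $e_j$. This is the second bound, since $w_j=h$.

**Case 2: setting (A).** Choose a half-line carrying at least half the mass of $\rho_j$, and let $I$ be its part with $h/2\le|s|\le4h$. Let $a\ge1/(4h)$ be the integral of $\rho_j(dt)/|t|$ over this half-line.

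On $I$ we have $0\le k_j\le a$. Also $(k_j,e_j)=(a,0)$ where $|s|\le3h/4$, and $(k_j,e_j)=(0,0)$ where $|s|\ge3h$. The first bound follows.

Suppose $\|e_j-\lambda_0-\lambda_1k_j\|_{L^2(I)}=\delta$. The two end intervals show that $|\lambda_0|$ and $|\lambda_0+\lambda_1a|$ are at most $2\delta h^{-1/2}$. The same bound then holds for $|\lambda_0+\lambda_1k_j|$ throughout $I$, so $\|e_j\|_{L^2(I)}\le5\delta$.

On the other hand, $\int_I|e_j|=ra$, and on $I$ the function $e_j$ is supported in an interval of length $r+w_j$. By Cauchy–Schwarz, $\|e_j\|_{L^2(I)}\ge ra/\sqrt{r+w_j}$. This proves the second bound.

**The last claim.** In both settings, let $g=\mathbb I_{(r/4,3r/4)}-\mathbb I_{(5r/4,7r/4)}$. It is orthogonal to all the conditioning integrands. Since $\|g\|_2^2=r$ and $\int_0^rg=r/2$, the conditional variance is at least $r/4$. ∎

### Two Auxiliary Estimates

For the shared profile, define
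$$Y_j=X_j-\frac{h_{j+1}}{h_j}X_{j+1}\quad(j<m),\qquad Y_m=X_m .$$
For the other profiles put $Y_j=X_j$. The map $X\mapsto Y$ has determinant one. It sends the box with half-sides $\epsilon_j$ into the box with half-sides $2\epsilon_j$.

Call $r>0$ *$q$-separated* if for every $j$ either $r\le2^{1-q}h_j$ or $r\ge2^{q-1}h_j$.

**Lemma 9.** *There are absolute constants $c_0>0$ and $q\ge4$, with $q$ an integer, such that the following holds in setting (G), with the shared profile.*

*We have $\operatorname{Var}X_j(0)\asymp1/h_j$, and $\|Y_j(r)-Y_j(0)\|_2\asymp\sigma_j$ for $r\le h_m$. If $r$ is $q$-separated and $m=\min(J,\#\{j:h_j\ge r\})$, consider the variables*
$$X_j(0)\ (j\le J),\qquad X_j(r)\ (m<j\le J),\qquad Y_j(r)-Y_j(0)\ (j\le m).$$
*The absolute values of the off-diagonal entries of their correlation matrix sum to at most $1/2$.*

*Proof.* Put $\Phi(u)=\int_0^ue^{-s^2/2}ds$. The Fourier transform of $k_j$ is $\Phi(h_j\xi)/(h_j\xi)$, which gives the variance.

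For $j<m$, the integrand of $Y_j$ has transform
$$\frac{\Phi(h_j\xi)-\Phi(h_{j+1}\xi)}{h_j\xi}.$$
Its numerator is at most $Ce^{-h_{j+1}^2\xi^2/2}$ in absolute value. Taking an increment multiplies the transform by $e^{ir\xi}-1$.

Plancherel's theorem now gives $\|Y_j(r)-Y_j(0)\|_2\le C\sigma_j$ for all $j\le m$. For the reverse bound, integrate over $1\le h_{j+1}\xi\le2$ when $j<m$, and over $1\le r\xi\le2$ when $j=m$.

After normalization to unit variance, each listed variable has a transform bounded by
$$C\ell^{1/2}\min\big(1,(\ell|\xi|)^{-1}\big).$$
Here $\ell=h_j$ for $X_j(0)$ and $X_j(r)$. For the increment of $Y_j$ we have $\ell=h_{j+1}$ if $j<m$, and $\ell=r$ if $j=m$. Integrating the product of two such bounds shows that variables with scales $\ell'<\ell$ have correlation at most $C(\ell'/\ell)^{1/4}$ in absolute value.

Each scale carries at most two variables, and there are two kinds of pairs at a common scale.

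- For $X_j(0)$ and $X_j(r)$ with $j>m$, the correlation is $O(h_j/r)$. This follows by integration by parts, since $(\Phi(u)/u)^2$ has bounded variation.
- For $X_{j+1}(0)$ and $Y_j(r)-Y_j(0)$ with $j<m$, the underlying transforms are real and even. Only $\cos r\xi-1$ contributes, so the correlation is $O(r/h_{j+1})$.

Summing geometric series gives a total of at most $C(c_0+2^{-q/4})$. Choose $c_0$ small and $q$ large. ∎

We fix these values of $c_0$ and $q$. Let $R$ be the correlation matrix in Lemma 9, and let $\delta_i$ be its off-diagonal absolute row sums. Diagonal dominance gives
$$R\succeq\operatorname{diag}(1-\delta_i),\qquad \prod_i(1-\delta_i)\ge\tfrac12 . \tag{5}$$

**Lemma 10.** *For an upper profile and $r\le h_m$,*
$$\det\operatorname{Cov}(Y_1(0),\dots,Y_m(0))\ge c^m\prod_{j\le m}h_j^{-1},$$
*and*
$$\|Y_j(x)-Y_j(x')\|_2\le C\sigma_j\sqrt{|x-x'|/r}\qquad(x,x'\in[0,r]).$$

*Proof.* The determinant equals that of $(X_1(0),\dots,X_m(0))$. In settings (R) and (A), it is a product of successive conditional variances, which Lemma 1 bounds below. In setting (G), use Lemma 9 and (5) with any separated distance.

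For the second claim, let $u=|x-x'|\le r$. Each $\sigma_j$ is proportional to $r$ or to $\sqrt r$. It therefore suffices to bound the increment by $C$ times the value of $\sigma_j$ at distance $u$.

For Gaussians this is Lemma 9. For any annular kernel, (2) gives $\|X_j(u)-X_j(0)\|_2\le2\sqrt u/h_j$, which is the rough bound.

For exponential and symmetric rectangles, Young's inequality gives $\|e_j\|_2\le uh_j^{-3/2}$. In the symmetric case $a_j=0$, and the smooth bound follows. In the exponential case $a_j=(\ln2)/h_j$, so $V$ cancels from $Y_j$ when $j<m$. What remains has norm at most
$$uh_j^{-3/2}+uh_j^{-1}h_{j+1}^{-1/2}\le2uh_j^{-1}h_{j+1}^{-1/2}.$$
For $j=m$, use the rough bound. ∎

### Proof of Proposition 2

Discarding the first $j_0$ kernels increases $M_m(r)$ by a factor of at most $(p_1\cdots p_{j_0})^{-1}$. We may therefore assume $j_0=0$. By stationarity it suffices to bound the probability of the event $H$ that some $x\in[0,r]$ satisfies $|X_j(x)-\beta|\le\epsilon_j$ for all $j\le m$.

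Write $Y(0)=\Sigma^{1/2}Z$, where $Z$ is a standard Gaussian vector in $\mathbb R^m$. Decompose $Y_j(x)-Y_j(0)$ into its conditional expectation given $Z$ and a residual. The residual processes are jointly independent of $Z$.

By Lemma 10 and Cauchy–Schwarz, the conditional expectation is at most $C\sigma_j|Z|$ in absolute value. Let $\sigma_j\Theta_j$ be the supremum of the absolute residual on $[0,r]$. Projection decreases variances, so Lemma 10 and (F3) give $\mathbb Ee^{5\Theta_j}\le C$.

On $H\cap\{u-1\le|Z|<u\}$, the vector $Y(0)$ lies in a box with deterministic center and half-sides $2\epsilon_j+\sigma_j(\Theta_j+Cu)$. On this shell, the density of $Y(0)$ is at most $C^me^{-(u-1)^2/2}\prod_jh_j^{1/2}$.

Put $b_j=\max(\epsilon_j,\sigma_j)$ and $\lambda_j=\sigma_j/b_j$. The hypothesis and (3) give $\sum_j\lambda_j\le5$. Using $1+t\le e^t$ in each side of the box, we obtain
$$\mathbb P(H)\le C^m\prod_{j\le m}h_j^{1/2}b_j\ \sum_{u\ge1}e^{-(u-1)^2/2+Cu}\ \mathbb E\exp\Big(\sum_j\lambda_j\Theta_j\Big).$$
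The expectation is bounded by Hölder's inequality, and the series converges. Hence $\mathbb P(H)\le C^mrM_m(r)$. Only $O(1/r)$ of the intervals meet $[0,1]$. ∎

### Proof of Proposition 3

Let $A_J(x)$ be the event that $|X_j(x)|\le\epsilon_j$ for all $j\le J$, and let $P_J$ be its probability. Put $\pi_j=\mathbb P(|X_j(0)|\le\epsilon_j)$. Since $\operatorname{Var}X_j(0)\le C/h_j$ and $p_j\le1$, we have $\pi_j\ge cp_j$.

**Step 1: a two-point estimate.** Let $r$ be $q$-separated, and put $m=\min(J,\#\{j:h_j\ge r\})$. We claim that
$$\frac{\mathbb P(A_J(0)\cap A_J(r))}{P_J^2}\le C^{m+1}\prod_{j\le m}\frac{\min(1,\epsilon_j/\sigma_j)}{p_j}=\frac{C^{m+1}}{rM_m(r)} . \tag{6}$$

*Settings (R) and (A).* For $m<j\le J$ we have $2h_j\le r/4$. The constraints with these indices at $0$ and at $r$ thus define two independent $\mathcal F$-measurable events. Let $Q$ be their common probability. By (F1),
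$$P_J\ge Q\prod_{j\le m}cp_j .$$
It remains to bound the conditional probability, given $\mathcal F$, of the event
$$|X_j(0)|\le\epsilon_j,\qquad|E_j-a_jV|\le2\epsilon_j\qquad(j\le m). \tag{7}$$

For the rough, narrow and smooth profiles, reveal the variables in the order
$$V,\ X_1(0),\ E_1,\ \dots,\ X_m(0),\ E_m .$$
Apply Lemma 1 with $w_j=0$, $2h_j^2$ and $h_j$, respectively. The constraint on $X_j(0)$ has conditional probability at most $Cp_j$. The constraint on $E_j$ has conditional probability at most $C\min(1,\epsilon_j/\sigma_j)$.

For one-sided kernels and the shared profile, we have $1/(2h_j)\le a_j\le1/h_j$. Hence (7) implies
$$\Big|\frac{E_{j+1}}{a_{j+1}}-\frac{E_j}{a_j}\Big|\le8h_j\epsilon_j\quad(j<m),\qquad\Big|V-\frac{E_m}{a_m}\Big|\le4h_m\epsilon_m .$$
Now reveal $V$ last. By Lemma 1, the conditional standard deviation of $E_{j+1}/a_{j+1}$ is at least $crh_{j+1}^{-1/2}=ch_j\sigma_j$. That of $V$ is at least $\sqrt r/2=h_m\sigma_m/2$.

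In all cases, (7) has conditional probability at most $\prod_{j\le m}Cp_j\min(1,\epsilon_j/\sigma_j)$. Multiplying by $Q^2$ and dividing by $P_J^2$ proves (6).

*Setting (G).* On $A_J(0)\cap A_J(r)$ we have $|Y_j(r)-Y_j(0)|\le4\epsilon_j$ for $j\le m$. The variables of Lemma 9 therefore lie in a centered box.

For a standard normal $N$ and $\lambda\ge1$, we have $\mathbb P(|N|\le\lambda t)\le\lambda\,\mathbb P(|N|\le t)$. Together with (5) and (F2), this shows that the box has probability at most twice the product of its marginal probabilities. That bound is at most
$$2\prod_{j\le J}\pi_j\prod_{m<j\le J}\pi_j\prod_{j\le m}C\min(1,\epsilon_j/\sigma_j).$$
Since $P_J\ge\prod_{j\le J}\pi_j$ by (F1), we again obtain (6).

**Step 2: a measure with separated distances.** Call a position $i\ge1$ *forced* if $|i-n_j|\le q$ for some $j$. Let $\nu$ be the law of $\sum_i\eta_i2^{-i}$, where $\eta_i=0$ at forced positions and the other digits are independent fair bits.

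Suppose two such expansions first differ at position $i$, and let $r$ be the distance between their values. Fix $j$.

- If $i>n_j+q$, then $r\le2^{1-i}\le2^{1-q}h_j$.
- Otherwise $i<n_j-q$. The later position $i'=\lceil n_j-q\rceil$ is forced, so $r\ge2^{-i'}\ge2^{q-1}h_j$.

Thus all nonzero distances are $q$-separated.

At most $(2q+1)(m(i)+q)$ of the first $i$ positions are forced. Consequently,
$$(\nu\otimes\nu)\{|x-y|\le2^{1-i}\}\le C^{m(i)+1}2^{-i}. \tag{8}$$
Since $M_{m(i)}(2^{-i})\le2^i$, condition (4) makes the right side tend to zero, provided $C_0$ is large. The diagonal is therefore null.

**Step 3: the limiting measure.** Let $\mu_J(dx)=P_J^{-1}\mathbb I_{A_J(x)}\,\nu(dx)$, which has expected mass $1$.

If $2^{-i}<r\le2^{1-i}$, the index $m$ in (6) is at most $m(i)$. By monotonicity, $rM_m(r)\ge2^{-i}M_{m(i)}(2^{-i})$. Combining (6) and (8), and choosing $C_0$ large enough, gives
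$$\sup_J\mathbb E\,I_s(\mu_J)\le C\sum_{i\ge1}\frac{C_0^{m(i)}2^{si}}{M_{m(i)}(2^{-i})}<\infty .$$

The squared mass of $\mu_J$ is at most $I_s(\mu_J)$. By the Paley–Zygmund and Markov inequalities, there is $K$ such that the events
$$\{\mu_J([0,1])\ge\tfrac12,\ I_s(\mu_J)\le K\}$$
have probabilities bounded away from zero. With positive probability, infinitely many of them occur.

A weak subsequential limit of the corresponding measures is then nonzero and has finite $s$-energy. It is carried by $G(0,0)$, because the sets $\{x:A_J(x)\text{ occurs}\}$ are closed and decreasing. Apply (F4). ∎

The increments of $W$ are stationary and ergodic under the unit shift. Thus, under (4), the conclusion of Proposition 3 holds almost surely on some integer translate of $[0,1]$. Likewise, almost sure emptiness and upper bounds on dimension pass from $[0,1]$ to $\mathbb R$. We use both facts below.

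### Proof of Lemma 4

Bound each factor $\max(p_j,\omega_j)$ below by $p_j$, with the following exceptions.

- For the rough profile, use $\omega_{m-1}$ and $\omega_m$ for the last two factors.
- For the shared profile, use $\sqrt{p_{m-1}\omega_{m-1}}$ and $\omega_m$ for the last two factors.
- For the smooth profile, use $\omega_m$ for the last factor.

In each case the powers of $r$ cancel and leave $\Pi_m$.

The stated condition gives $r_m\le h_m$. At $r=r_m$ we have $\omega_{m-1}=p_{m-1}$ in the first two cases and $\omega_m=p_m$ in the third. By (3), every bound used above is then an equality. ∎

### Proof of Theorem 5

Take $n_j=j$, $p_j=\delta\le1/2$, and the shared profile. Lemma 4 applies and gives $M_m(r_m)=\Pi_m\le\delta^{m-2}2^m$. For a sufficiently small absolute $\delta$, the bound in Proposition 2 tends to zero. Hence every $G(0,j_0)$ is almost surely empty, which is the lower bound.

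By Kahane (1974), there is almost surely a point $x$ with $|W(x+t)-W(x)|=O(\sqrt t)$ as $t\downarrow0$. At that point, (1) gives $D_nW(x)=O(2^{n/2})$. ∎

### Proof of Theorem 6

We work in setting (R) with the shared profile, and use the identity
$$\Delta_m=L_m+\tilde n_m-S_{m-1}.$$

**Step 1: a covering estimate.** Take constant tolerance $\epsilon$, let $m$ be large, and put $r=\min(1,\epsilon)2^{-L_m}$.

Suppose first that $n_m\le2n_{m-1}$. Then $r\le h_m$, $\sigma_{m-1}=\min(1,\epsilon)$, and $\sigma_m=\sqrt r/h_m\ge\sigma_{m-1}$. Proposition 2 applies with $m$ constraints, and
$$M_m(r)\le C_\epsilon\,\epsilon^m2^{L_m/2+n_m-S_m/2}=C_\epsilon\,\epsilon^m2^{\Delta_m/2}.$$

If $n_m>2n_{m-1}$, then $r=\min(1,\epsilon)h_{m-1}^2$, and we use only $m-1$ constraints. For that profile $\sigma_{m-1}\le1$ and $\sigma_{m-2}\le\epsilon$. Proposition 2 applies again, and
$$M_{m-1}(r)\le C_\epsilon\,\epsilon^m2^{2n_{m-1}-S_{m-1}/2}=C_\epsilon\,\epsilon^m2^{\Delta_m/2}.$$

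In both cases, $G(\beta,j_0)$ is covered by intervals of length at most $2^{-L_m}$ whose expected number is
$$O\big((C\epsilon)^m2^{\Delta_m/2}\big). \tag{9}$$
Here $C$ is absolute, and the implied constant does not depend on $m$.

**Step 2: necessity and the upper bound on dimension.** Suppose $\Delta_m\le Km$ for infinitely many $m$. For small enough $\epsilon$, (9) tends to zero along these indices. Almost surely, $G(\beta,j_0)$ is then empty for every rational $\beta$ and every $j_0$. These sets cover $\mathcal C\cap[0,1]$, so $\mathcal C=\emptyset$.

If $\inf_m\Delta_m/m=-\infty$, the same argument works for every integer $\epsilon$. It gives $\mathcal B=\emptyset$.

Now assume $\inf_m\Delta_m/m>-\infty$. Since $S_{m-2}\ge(m-1)(m-2)/2$, we have $n_m\ge cm^2$ for large $m$. Thus $m=o(L_m)$ and $d\ge0$. For $s>d$, the product of (9) with $2^{-sL_m}$ tends to zero along a subsequence. By Fatou's lemma, $G(0,j_0)$ has zero $s$-dimensional Hausdorff measure almost surely. A countable union over $\epsilon$ and $j_0$ gives $\dim\mathcal B\le d$.

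**Step 3: sufficiency.** For $m\ge2$ and $n_m\le i<n_{m+1}$, put
$$f(i)=i-\tfrac12S_m+\big(n_m-\tfrac i2\big)_++\big(n_{m-1}+\tfrac12n_m-i\big)_+ .$$
Keeping $\sigma_j$ only in the last two factors gives
$$M_m(2^{-i})\ge\epsilon_1\cdots\epsilon_{m-2}\,\min(1,\epsilon_{m-1})\min(1,\epsilon_m)\,2^{f(i)} . \tag{10}$$
Moreover,
$$2f(i)\ge i+n_m-S_{m-1}+2(L_m-i)_+\ge\Delta_m+|i-L_m| . \tag{11}$$
Hence the sum of $2^{-f(i)}$ over $n_m\le i<n_{m+1}$ is at most $C2^{-\Delta_m/2}$.

If $\Delta_m\ge-Km$ for all $m$, then (4) holds with $s=0$ for a large constant tolerance. So $\mathcal B\ne\emptyset$.

If $\Delta_m/m\to\infty$, choose $\epsilon_j\le1$ decreasing to zero so slowly that $m\log(1/\epsilon_m)=o(\Delta_m)$. The prefactor in (10) is at least $\epsilon_m^m$, and
$$C_0^m\epsilon_m^{-m}=2^{o(\Delta_m)}. \tag{12}$$
Again (4) holds with $s=0$. There are therefore points at which $X_j\to0$.

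**Step 4: the lower bound on dimension.** We may assume $d>0$, which implies $\Delta_m/m\to\infty$. Keep the last choice of tolerances, and fix $0<s<d$. Note that $d\le3/4$, and that $\Delta_m\ge2sL_m$ for large $m$.

We claim that $f(i)\ge si$ for large $i$. If $s\le1/2$, this follows from (11). Suppose $s>1/2$ and $n_m\le i<n_{m+1}$.

If $i\le L_{m+1}$, then
$$2f(i)\ge i+2n_m-S_m\ge\Delta_{m+1}-(L_{m+1}-i)\ge2si .$$
If $i>L_{m+1}$, then necessarily $\tilde n_{m+1}=L_{m+1}=2n_m$, and
$$2f(i)\ge2i-S_m=\Delta_{m+1}+2(i-L_{m+1})\ge2si .$$
This proves the claim.

Since $\Delta_m\le\frac32n_m\le\frac32i$, the quantity in (12) is $2^{o(i)}$. Hence (4) holds for every exponent below $s$. Letting $s\uparrow d$ shows that $\{x:X_j(x)\to0\}$ has dimension at least $d$.

**Step 5: other limits.** The NDDs on $[0,1]$ depend only on $W$ on $[0,2]$. Replacing $W(t)$ by $W(t)-\beta t$ subtracts $\beta$ from each NDD. By the Cameron–Martin theorem, this replacement preserves events of positive probability on that interval. Ergodicity then gives the statements for the limit $\beta$. ∎

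### Proof of Theorem 7

Discard finitely many kernels so that (A) or (G) holds. Take $\epsilon_j=h_j^{-a}$ with $a<1/2$. We have $S_{m-2}/n_{m-1}\to1/(\theta-1)$ and $m=o(n_m)$. Therefore $(\log\Pi_m)/n_{m-1}$ tends to
$$\frac{1+\theta}2-\frac{\frac12-a}{\theta-1},\qquad \frac{1+3\theta}4-\Big(\frac12-a\Big)\frac{\theta+1}{2(\theta-1)},\qquad \theta-\Big(\frac12-a\Big)\frac{\theta}{\theta-1}$$
for the rough, shared and smooth profiles, respectively. Each expression is strictly increasing in $a$. It vanishes at the corresponding exponent of Section 4.2, which we denote by $\chi_*$.

**Case 1: an upper profile and $a<\chi_*$.** Then $a<\frac32-\theta$, so $2-2a>\theta$. Hence $p_{m-1}^2h_{m-1}=h_{m-1}^{2-2a}\le h_m$ for large $m$. Also $C^m\Pi_m\to0$. By Lemma 4 and Proposition 2, every $G(0,j_0)$ is almost surely empty. Thus $\chi\ge a$.

**Case 2: a lower profile and $\chi_*<a<\frac12$.** Since $n_{m+1}=O(n_{m-1})$, Lemma 4 gives $M_{m(i)}(2^{-i})\ge2^{\kappa i}$ for some $\kappa>0$ and all large $i$. As $m(i)=o(i)$, condition (4) holds with $s=0$. Thus $\chi\le a$.

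Let $a\to\chi_*$ in both cases. The five statements now follow from the table in Section 3.1. ∎

### Proof of Corollary 8

**Noncritical ratios.** The three exponents are strictly decreasing in $\theta$. They vanish at $\sqrt2$, $(3+\sqrt{33})/6$ and $3/2$, respectively. If $\chi>0$, then $\mathcal B=\emptyset$. If $\chi<0$, then $X_j\to0$ at some point. Theorem 7 therefore settles every noncritical case except existence for linear rectangles.

**Critical ratios.** Take constant tolerance $\epsilon$. When $n_j=A\theta_c^{\,j}+O(1)$, the terms of order $\theta_c^m$ in $\log\Pi_m$ cancel. Hence
$$\log\Pi_m=m\log\epsilon+O(m)+O_\epsilon(1),$$
where the constant in $O(m)$ does not depend on $\epsilon$. Since $\theta_c<2$, the condition in Lemma 4 holds for large $m$.

For small $\epsilon$, Proposition 2 shows that all $G(\beta,j_0)$ with rational $\beta$ are almost surely empty. Thus $\mathcal C=\emptyset$ for all five families.

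Each value of $m(i)=m$ occurs for at most $n_{m+1}=2^{O(m)}$ indices $i$. For large $\epsilon$, Lemma 4 therefore gives (4) with $s=0$. Thus $\mathcal B\ne\emptyset$ for the four families other than linear rectangles.

**Existence for linear rectangles.** Considering separately $r\ge h_j^2$ and $r<h_j^2$, we find
$$\max(\epsilon_j,\sigma_j^{\rm narrow})\ge\tfrac12\min(1,\epsilon_j)\max(\epsilon_j,\sigma_j^{\rm rough}).$$
At the critical ratio, with constant tolerance $\epsilon\ge1$, passing from the rough to the narrow profile costs at most a factor $2^m$. This is absorbed by increasing $\epsilon$.

For $\theta>\sqrt2$, take $\epsilon_j=h_j^\delta$. The cost is at most $2^{m+\delta S_m}$. Since $\chi_{\rm rough}<0$ and $S_m=O(n_{m-1})$, Case 2 of the preceding proof still gives (4) when $\delta>0$ is small. Hence $\mathcal C\ne\emptyset$. ∎
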